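# Breakdown of ROBPCA and RSIMPLS in high dimensions, and a repair for latent variable models

Claude

*Autonomous unpublished manuscript*

**Abstract**

RSIMPLS is a robust Partial Least Squares method for data with more variables than observations. It rests on ROBPCA, which keeps the fraction $\alpha$ of the $n$ observations that look least outlying on lines through two data points. Experiments have suggested a breakdown value of about $1-\alpha$. We show that this is false. When all such lines are used, we find the exact breakdown value of the initial covariance matrix of ROBPCA at generic samples, in every dimension $d\ge2$. It equals $2/n$ when $d\ge n$. If a small number $k_0$ of components is retained and there are at least $n+k_0-1$ regressors, then $k_0+1$ outliers make the RSIMPLS slope break down.

Outliers chosen without seeing the sample are also harmful. Consider a normal model with $k$ latent variables of variance of order $\lambda$ and noise variances of order one, where $d\ge n$ and $d/n\ll\lambda\lesssim d$. Up to a factor $\log n$, the critical fraction of such outliers for the ROBPCA subspace is $\max\{1/d,(\lambda/d)^2n^{-2/k}\}$, which tends to zero. Finally, we give a replacement for this subspace that is computable in polynomial time for fixed $k_0$. In the same model it attains the optimal rate for clean data under any fixed fraction of outliers below $1-\alpha$.

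**Key words:** Partial Least Squares Regression, RSIMPLS, ROBPCA, Breakdown Value, Outlyingness.

## 1 Introduction

Partial Least Squares (PLS) regression relates $q$ responses to $p$ regressors through a few latent variables. From observations $z_i=(x_i,y_i)$, $i=1,\dots,n$, of dimension $d=p+q$, it estimates the slope matrix $\mathcal B$ of a linear predictor $\beta_0+\mathcal B'x$. In calibration problems $p$ is usually much larger than $n$. We write $'$ for the transpose, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

The SIMPLS algorithm [2] uses the data only through their covariance matrix, so it can be made robust by inserting a robust covariance estimate. Vanden Branden and Hubert [1] studied the influence function and the breakdown value of this approach for $n>2d$, where the Minimum Covariance Determinant (MCD) estimator [3] is available. For $p>n$ they recommended RSIMPLS [4], which takes its covariance estimate from the robust principal component method ROBPCA [5]. They noted that no theory was available for it. On a gasoline data set with $n=60$ and $p=401$ they observed a bounded empirical influence function and an empirical breakdown value close to $1-\alpha$, where $\alpha$ is the fraction of observations retained.

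In this paper we settle the breakdown question, and the answer is negative. There are two separate causes.

First, two nearly equal outliers define a direction of their own, and through it they can dictate which observations ROBPCA keeps. This leads to an exact breakdown value for the first stage of ROBPCA (Theorem 1). It also shows that, for $p$ somewhat larger than $n$, the number of outliers needed to break the RSIMPLS slope does not grow with $n$ (Theorem 2).

Second, in high dimensions a regular observation looks very outlying on lines through itself. Remote leverage points can therefore be ranked as less outlying than most regular points. In a normal latent variable model we determine, up to a logarithm, how many of them are needed (Theorem 3). We then show that the value $1-\alpha$ can be attained in this model by another first stage (Theorem 4).

The closest earlier work is the following. Debruyne and Hubert [6] derived the influence function of the covariance matrix of the least outlying points in fixed dimension, and applied it to ROBPCA and RSIMPLS. Tyler [7] studied breakdown for $n>d$ when all directions are used. Outlyingness over all directions is known to degenerate in high dimensions [8, 9], and the geometry behind our second cause is described in [10]. Schmitt and Vakili [11] observed failures of ROBPCA in simulations. We know of no earlier determination of its breakdown behaviour for $d\ge n$.

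Our replacement borrows gradual downweighting from [9, 12, 13] and elemental fits from [3, 14]. The guarantees for robust principal components in [9, 12, 15] contain an error term that depends on the fraction of outliers and does not vanish when that fraction is fixed. The bound of Theorem 4 has no such term.

Section 2 describes the algorithms. Section 3 contains the finite-sample results and Section 4 those for the latent variable model. Section 5 concludes. All proofs are in the appendices.

## 2 The algorithms

### 2.1 ROBPCA and RSIMPLS

Fix $h\approx\alpha n$ with $n/2<h<n$. For a vector $v$, consider the $h$ numbers among $v'z_1,\dots,v'z_n$ that have the smallest variance. Their mean $\hat\mu(v)$ and standard deviation $\hat\sigma(v)$ are the univariate MCD estimates. The outlyingness of $z_i$ is

$$\operatorname{outl}(z_i)=\max_{v\in\mathcal D}\frac{|v'z_i-\hat\mu(v)|}{\hat\sigma(v)},\qquad \mathcal D=\{z_a-z_b: z_a\ne z_b\}.\tag{1}$$

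RSIMPLS with $k$ components proceeds as follows [4, 5]. The first three steps are ROBPCA, with a number of components $k_0\ge k$, for instance $k_0=k+q$.

1. Let $H_0$ consist of the $h$ observations with smallest outlyingness, and let $S_0$ be their covariance matrix.
2. Let $V$ be spanned by the $k_0$ dominant eigenvectors of $S_0$, and let the columns of $P$ be an orthonormal basis of $V$. Write $P_x$ for the first $p$ rows of $P$, $P_y$ for the others, and $V_x$ for the column space of $P_x$.
3. Compute the reweighted MCD scatter $\hat\Gamma$ of the scores $P'z_i$, and put $\hat\Sigma=P\hat\Gamma P'$. Let $J_0$ contain the observations whose squared robust score distance is at most $\chi^2_{k_0,0.975}$ and whose distance to the fitted subspace is below a cutoff.
4. Apply SIMPLS to $\hat\Sigma$ to obtain weight vectors $R=[r_1,\dots,r_k]$. Here $r_1$ is proportional to $\hat\Sigma_{xy}q_1$, with $q_1$ the dominant right singular vector of $\hat\Sigma_{xy}$.
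5. Regress $y$ on $R'x$ by least squares with intercept, using $J_0$. Let $J_1$ contain all observations whose squared residual distance is at most $\chi^2_{q,0.975}$. Refit on $J_1$ and transform back to obtain the slope $\hat{\mathcal B}$.

The columns of $R$, and hence those of $\hat{\mathcal B}$, lie in $V_x$. A bad choice of $V$ can therefore not be undone in Steps 3–5.

We assume that the MCD is computed exactly and that ties are broken by index. If a matrix that has to be inverted is singular, we count this as breakdown. ROBPCA has a separate branch for samples with $\hat\sigma(v)=0$ in some direction. We exclude such samples, also as contaminated samples, and none of our constructions uses that branch. Implementations often save time by restricting (1) to a random set of pairs, commonly 250. We treat this variant in Section 3.3 and use all pairs elsewhere.

### 2.2 A filtered subspace

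The following procedure can replace Steps 1 and 2. For weights $w_i\in[0,1]$ with weighted mean $\bar z_w$, put

$$S(w)=\frac1n\sum_i w_i(z_i-\bar z_w)(z_i-\bar z_w)'.$$

Let $V(w)$ be the span of the $k_0$ dominant eigenvectors of $S(w)$, and let $\nu(w)$ be its $(k_0+1)$th largest eigenvalue. Start with all $w_i=1$, and repeat the next steps as long as $\sum_iw_i\ge h$.

1. Record $V(w)$ and $\nu(w)$. Stop if $\nu(w)=0$.
2. Project all observations on the span $\mathcal W$ of the $k_0+1$ dominant eigenvectors of $S(w)$.
3. Consider the hyperplanes of $\mathcal W$ through $k_0+1$ affinely independent projected points. Choose one for which the $h$th smallest distance to the projected points is minimal. Call these distances $\rho_1,\dots,\rho_n$.
4. Multiply each positive $w_i$ by $1-\rho_i^2/\max\{\rho_j^2:w_j>0\}$.

The *filtered subspace* is the recorded $V(w)$ with the smallest $\nu(w)$. Each round sets at least one more weight to zero, so there are at most $n$ rounds. For fixed $k_0$ the cost is $O(n^2d+n^{k_0+3})$ operations. The procedure is equivariant under translations, rotations and a common rescaling of the variables.

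## 3 Finite-sample breakdown properties

The breakdown value of an estimator at a sample is the smallest fraction of observations whose replacement can make it unbounded. Observations that have not been replaced are called *regular*.

We call a sample *generic* if any $\min(n,d+1)$ of its points are affinely independent, and if its $n$ points have distinct projections on every line through two of them. A sample from a density is generic with probability one.

### 3.1 The initial subset

The first lemma describes how nearly equal observations take control of Step 1.

**Lemma 1** *Suppose that a set $H$ of $h$ observations lies on a hyperplane with unit normal $v_0$, and that the other observations lie off it. Suppose also that $s\ge2$ points of $H$ coincide, and that $\hat\sigma(v)>0$ for all $v\in\mathcal D$. Shift the coinciding points by $0,\delta v_0,\dots,(s-1)\delta v_0$. Then for all small $\delta>0$ the scales in (1) are positive and $H_0=H$. This remains true if (1) is restricted to any set of pairs that includes a pair of these $s$ points.*

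In low dimensions a hyperplane holds few regular points, so many outliers are needed to complete $H$. In high dimensions two are enough.

**Theorem 1** *Let $d\ge2$ and $h\ge4$. At every generic sample, the breakdown value of $\|S_0\|$ is*

$$\frac1n\min\bigl\{n-h+1,\ \max(2,\,h-d)\bigr\}.$$

*In particular it is $2/n$ whenever $d\ge h-2$.*

**Remark 1** A single outlier never makes $S_0$ explode. Moving one observation, as is done for an empirical influence function, can therefore not reveal this breakdown.

### 3.2 The subspace and the slope

One might hope that the later steps correct the initial subset, since they do flag remote points. By then, however, these points have determined $V$.

**Theorem 2** *Let the sample be generic, let $d\ge n$, and let*

$$k_0+1\le m\le\min(n-h,\ h-k_0-1).$$

*(a) By replacing $m$ observations, $V$ can be brought arbitrarily close to any given $k_0$-dimensional subspace.*

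*(b) Suppose in addition that $p\ge n+k_0-1$, that the $x_i$ are affinely independent and that the $y_i$ are distinct. Then replacing $m$ observations makes the RSIMPLS slope break down. Its breakdown value is therefore at most $(k_0+1)/n$.*

A principal subspace is said to break down when its largest angle with the original one can approach $\pi/2$; see for instance [16]. Part (a) shows that all angles can do so.

### 3.3 Random directions

Suppose now that (1) is computed from $N$ pairs, drawn uniformly and independently of the data.

**Corollary 1** *Let the sample be generic and $d\ge n$.*

*(a) Under their respective assumptions, the constructions of Theorem 2 succeed with probability at least*

$$1-\Bigl(1-\frac{s(s-1)}{n(n-1)}\Bigr)^N,\qquad s=m-k_0+1.$$

*(b) Let $\lceil2\sqrt n\rceil\le h-2$. Whatever the value of $N$, at most $\lceil2\sqrt n\rceil$ outliers can make $\|S_0\|$ exceed any given bound with probability at least $1/4$.*

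So no choice of $N$ protects $S_0$ against a fixed fraction of outliers.

**The gasoline example.** In [1] we have $n=60$, $p=401$, $q=1$ and $k=2$, and the reported empirical breakdown values are 23% for $\alpha=0.75$ and 48% for $\alpha=0.5$. Take $k_0=3$ and a sample of this size that satisfies the assumptions of Theorem 2. With all pairs, four outliers (6.7%) break the slope for both values of $\alpha$. With 250 random pairs, eleven outliers do so with probability above 0.99. The breakdown experiment in [1] changed only the responses, so it did not meet these configurations.

## 4 Robustness properties in a latent variable model

The outliers of Section 3 were placed with exact knowledge of the sample. We now consider outliers that are fixed in advance, in the kind of model for which PLS is intended.

Let $n\to\infty$ with $h/n\to\alpha\in[1/2,1)$. The integers $k\le k_0$ and $q$ and a constant $K$ are fixed. The other quantities may depend on $n$.

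**Model (M).** The original observations are independent $N(0,\Sigma)$ vectors in dimension $d\ge n$. The matrix $\Sigma$ has $k$ eigenvalues in $[\lambda,K\lambda]$ and all others in $[1/K,K]$, where

$$d/(n\lambda)\to0,\qquad \lambda\le Kd .$$

Each response has variance at most $K$.

Let the columns of $U$ be the $k$ dominant eigenvectors, and let $\Lambda$ be the diagonal matrix of their eigenvalues. Then

$$z=U\Lambda^{1/2}f+e,$$

where the latent vector $f\sim N(0,I_k)$ is independent of the noise $e=(I-UU')z$. The condition $d/(n\lambda)\to0$ makes classical principal components consistent on clean data. The case $\lambda\asymp d$, in which many variables carry information, corresponds to the abundant regressions in which PLS performs best [17].

### 4.1 The critical fraction of outliers

The behaviour of ROBPCA is governed by

$$\omega=\min\Bigl\{\sqrt d,\ \frac d\lambda\,n^{1/k}\Bigr\}.\tag{2}$$

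This is the typical outlyingness of a *regular* point. To see why, take $v=z_i-z_j$, where $f_j$ is the nearest neighbour of $f_i$. The noise of $z_i$ contributes about $d$ to $v'z_i$, whereas the other projections have a spread of order $\sqrt d+\lambda n^{-1/k}$.

**Theorem 3** *Assume (M), use all pairs in (1), and put $\epsilon=m/n$.*

*(a) Let $\epsilon\omega^2\to0$. If $m$ given observations are replaced by arbitrary nonrandom points, then $\|(I-PP')U\|\to0$ in probability.*

*(b) Let $m\ge2k_0$ and $\epsilon\omega^2/\log n\to\infty$. Then there are at most $m$ nonrandom outliers for which $\|P'U\|\to0$ in probability. If $k>q$, they can be chosen such that also*

$$\sup_{0\ne b\in V_x}\ \max_{1\le j\le q}\ |\operatorname{corr}(b'x,Y_j)|\to0\quad\text{in probability},$$

*where $(x,Y_1,\dots,Y_q)$ is a new observation from the model.*

In the last situation the RSIMPLS predictions are asymptotically uncorrelated with every response.

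Up to a factor $\log n$, the critical fraction is thus $\omega^{-2}$, which always tends to zero. For $\lambda\asymp d$ and $k\ge2$ it is of order $n^{-2/k}$. In that case the outliers in (b) are not subtle: their distance from the centre is of larger order than the radius of the regular data. If $\omega^2/(n\log n)\to\infty$, then $2k_0$ outliers suffice.

**Remark 2** Later versions of ROBPCA recompute $V$ from the observations that lie close to the first fitted subspace [18]. Suppose that, in addition to the assumptions of (b), $\lambda=o(d)$ and $\epsilon\omega/\sqrt{\log n}\to\infty$. The last condition holds for every fixed $\epsilon>0$. Then the outliers can be chosen so that, with probability tending to one, they are closer to that subspace than every regular point. Part (b) then also holds for the recomputed subspace, for any cutoff that retains a regular point.

### 4.2 The filtered subspace

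For the procedure of Section 2.2, both the replaced indices and the outliers may depend on the sample.

**Theorem 4** *Assume (M) and fix $\beta>0$. There is a constant $C$ such that the following holds with probability tending to one. For every replacement of at most $n-h-\beta n$ observations, an orthonormal basis $P$ of the filtered subspace satisfies*

$$\|(I-PP')U\|^2\le C\,\frac{d}{n\lambda}.$$

For $k_0=k$, the order $d/(n\lambda)$ is the minimax rate *without* outliers [19, 20]. Any fixed fraction of outliers below $1-\alpha$ thus costs only a constant factor.

What remains is a regression in fixed dimension, and a simple estimator suffices. Take $k_0=k$ and compute the scores $t_i=P_x'x_i$. Estimate the covariance matrix of $(t_i,y_i)$ as in [21]: standardize each coordinate by its median absolute deviation (MAD), normalized at the normal distribution; estimate the covariance of two standardized coordinates $\xi,\zeta$ by $\{\mathrm{MAD}^2(\xi+\zeta)-\mathrm{MAD}^2(\xi-\zeta)\}/4$; and scale back. Call the result $\hat G$, and put $\hat{\mathcal B}=P_x\hat G_t^{-1}\hat G_{ty}$.

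**Corollary 2** *Assume (M). There are constants $\epsilon_0>0$ and $C$ such that, if a fraction $\epsilon\le\epsilon_0$ of the observations is replaced arbitrarily, this slope satisfies*

$$E\,|\hat{\mathcal B}'x-E(y\mid f)|^2\le C\epsilon^2+o_P(1),$$

*where the expectation is over a new observation.*

The order $\epsilon^2$ is the one that contamination imposes on a regression with observed normal covariates [22]. If $k>q$ and $\epsilon\to0$ slowly, this predictor is consistent for $E(y\mid f)$ under contamination that makes RSIMPLS useless.

## 5 Conclusions

The high breakdown value of robust SIMPLS in low dimensions does not carry over to RSIMPLS. When all pairs are used and the dimension is high, two outliers break its initial covariance matrix and $k_0+1$ break its slope. In the normal latent variable model, a vanishing fraction of fixed outliers makes its subspace asymptotically orthogonal to the true one. Both failures originate in the outlyingness (1). Replacing that step restores the value $1-\alpha$ for the subspace in this model.

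The results have some limits. Theorem 2 concerns the original algorithm of Section 2.1. Theorem 3 leaves a factor $\log n$ open and does not cover a bounded number of random directions. The filtered subspace has been analysed only under (M), its cost grows exponentially in $k_0$, and we have not studied it numerically.

## Appendix A. Proofs of the finite-sample results

**Proof of Lemma 1:**

Each direction of the shifted sample is either a multiple of $v_0$, or converges as $\delta\to0$ to a direction of the unshifted sample. The scale $\hat\sigma$ is a minimum of finitely many continuous functions, and $\hat\mu$ stays bounded. So in directions of the second kind the scales stay away from zero and all ratios in (1) stay bounded.

Along $v_0$, the projections of $H$ lie in an interval of length $s\delta$ and are not all equal. Since $2h>n$, every other $h$-subset contains a point of $H$ and a point outside $H$, so its variance stays away from zero. For small $\delta$ the MCD subset is therefore $H$, and $0<\hat\sigma(v_0)\le s\delta$. In this direction the points of $H$ have ratios at most $\sqrt h$, while the ratios of all other points tend to infinity. ∎

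**Proof of Theorem 1:**

*Upper bound.* Replace $n-h+1$ observations by generic points that are far from the data and from each other. Then $H_0$ contains one of them, and $\|S_0\|$ is arbitrarily large.

Next let $s$ be any integer with $2\le s\le h-2$ and $h-s\le d$. We show that $s$ outliers suffice; the value $s=\max(2,h-d)$ is admissible. Choose $h-s$ regular points. No other regular point lies in their affine hull, so some hyperplane contains them and no other regular point. Let $v_0$ be its normal. Put all $s$ outliers at a remote point $o$ of this hyperplane.

We check that all scales are positive. Every $h$-subset contains at least two regular points, which settles the directions through two regular points. In a direction $o-z_j$, the projection of $o$ differs from those of the regular points because $o$ is remote. A subset without outliers contains three points that are not collinear, hence two points $z_a,z_b$ whose difference is not parallel to $v_0$. The equation $(o-z_j)'(z_a-z_b)=0$ then confines $o$ to a proper affine subspace of the hyperplane. We choose $o$ outside these finitely many subspaces.

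After the shift of Lemma 1, $H_0$ contains $o$ and a regular point. So $\|S_0\|\to\infty$ as $|o|\to\infty$.

*Lower bound.* Let there be $m\le n-h$ outliers, with $m=1$ or $m<h-d$. Constants $c,C>0$ depend only on the original sample.

There are at least $h$ regular points, so $\hat\sigma(v)\le C$ for every unit vector $v$. The MCD subset contains a regular point, whose projection lies within $\sqrt h\,\hat\sigma(v)$ of $\hat\mu(v)$. Hence $|v'z_i-\hat\mu(v)|\le C$ for all regular $i$. On a line through an outlier $o$ and a regular point, the numerator in (1) for $o$ is therefore at least $|o|-C$. This gives

$$\operatorname{outl}(o)\ge c|o|-C.\tag{3}$$

If $m<h-d$, every $h$-subset contains $d+1$ affinely independent regular points. Then $\hat\sigma(v)\ge c$ for all unit $v$, and the regular points have bounded outlyingness. So do all points of $H_0$, which is thus bounded by (3).

Now let $m=1$. In directions through two regular points, the scale is at least $c$ by genericity, so the regular points have bounded ratios. In directions through a remote $o$, the numerator for $o$ exceeds that of every regular point. Together with (3), this shows that a remote $o$ has the strictly largest outlyingness. It is then not in $H_0$. ∎

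**Proof of Theorem 2:**

(a) Let $u_1,\dots,u_{k_0}$ be a basis of the given subspace. Use the outliers $o_j=Du_j+g_j$ with $|g_j|\le1$, and take $o_1$ with multiplicity $s=m-k_0+1\ge2$. For generic $g_j$, the at most $n-1$ distinct points of the new sample are affinely independent. Also, the regular points have distinct projections in all directions of $\mathcal D$. Every $h$-subset contains two regular points, so all scales are positive.

Let $H$ consist of the outliers and $h-m$ regular points. By affine independence, some hyperplane contains $H$ and no other observation. After the shift of Lemma 1 we have $H_0=H$. As $D\to\infty$, the matrix $S_0/D^2$ tends to the covariance matrix of a sample supported on all of $0,u_1,\dots,u_{k_0}$. Its range is the given subspace, so $V$ converges to that subspace.

(b) We choose a subspace on which the regular $x$-scores are tiny but predict a response well.

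Let $W$ be a $p\times k_0$ matrix with orthonormal columns that are orthogonal to all $x_i-x_j$. Choose a unit vector $u\in\mathbb R^q$ for which the $u'y_i$ are distinct. Choose also a unit vector $a\in\mathbb R^{k_0}$, and points $\zeta_1,\dots,\zeta_n\in\mathbb R^{k_0}$ of which any $k_0+1$ are affinely independent.

Fix a large number $T$. Since the $x_i$ are affinely independent, there is a $p\times k_0$ matrix $A$ with $W'A=0$ and

$$A'(x_i-x_j)=\zeta_i-\zeta_j-T\,a\,u'(y_i-y_j)\quad\text{for all }i,j.$$

For $\eta>0$ put

$$Q_\eta=\begin{bmatrix}W+\eta A\\ \eta T\,ua'\end{bmatrix}.$$

Then $Q_\eta'Q_\eta=I+O(\eta^2)$ and $Q_\eta'(z_i-z_j)=\eta(\zeta_i-\zeta_j)$. By (a), we can place the outliers so that $V$ has an orthonormal basis $P=Q_\eta+O(\eta^2)$, and so that the scores of the outliers tend to infinity.

Let $\eta\to0$ along a sequence on which all index sets chosen by the algorithm are constant. We may assume that no singular matrix occurs. Below, $C$ does not depend on $T$, and the bounds hold for small $\eta$.

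*Step 3.* After translation and division by $\eta$, the regular scores converge to the $\zeta_i$. There is an $h$-subset of regular points, and its covariance determinant stays bounded. An $h$-subset with an outlier also contains $k_0+1$ regular points. Its smallest eigenvalue thus stays away from zero, while its largest tends to infinity.

So the raw MCD uses regular points only. It follows that the reweighted MCD and $J_0$ also use regular points only. Moreover, $\hat\Gamma/\eta^2\to\Gamma$, where $\Gamma$ is one of finitely many positive definite matrices determined by the $\zeta_i$.

*Step 4.* We have $\hat\Sigma_{xy}/\eta^3=P_x\hat\Gamma P_y'/\eta^3\to TW\Gamma au'$. Hence $q_1\to u$ for a suitable choice of sign, and $r_1$ is proportional to $P_xg_\eta$, where

$$g_\eta=\hat\Gamma P_y'q_1/(T\eta^3)\to\Gamma a.$$

For regular $i,j$ it follows that

$$\eta^{-1}(P_xg_\eta)'(x_i-x_j)\to a'\Gamma(\zeta_i-\zeta_j)-T\,(a'\Gamma a)\,u'(y_i-y_j).$$

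So an affine function of the first score approximates $u'y_i$ within $C/T$ at all regular points.

*Step 5.* By the last statement, the residual variance of $u'y$ in the fit on $J_0$ is at most $C/T^2$. By the definition of $J_1$, the residual of $u'y$ from this fit is at most $C/T$ at every point of $J_1$. Refitting on $J_1$ does not increase the sum of their squares. So the final residuals of $u'y$ on $J_1$ are also at most $C/T$.

The set $J_1$ contains two regular points. Indeed, a nonsingular residual covariance requires $|J_0|\ge q+2$. The squared residual distances on $J_0$ sum to at most $q|J_0|$, and $\chi^2_{q,0.975}>q+2$. Thus at most $q|J_0|/(q+2)\le|J_0|-2$ points of $J_0$ are discarded.

Let $\Delta=\min_{i\ne j}|u'(y_i-y_j)|$. If $T$ is large enough, these two points satisfy

$$|(\hat{\mathcal B}u)'(x_i-x_j)|\ge\Delta/2.$$

Now $\hat{\mathcal B}u=P_xg$ for some $g$, and $|g|\le2|\hat{\mathcal B}u|$ because $P_x\to W$. Since $P_x'(x_i-x_j)=O(\eta)$, we conclude that $|\hat{\mathcal B}u|\to\infty$. ∎

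**Proof of Corollary 1:**

(a) By Lemma 1, the constructions work as soon as one drawn pair lies within the group of $s$ nearly equal outliers.

(b) If $N>n/8$, use the construction of Theorem 1 with $s=\lceil2\sqrt n\rceil$. Then $s(s-1)\ge3n$, so no pair of outliers is drawn with probability at most $e^{-3/8}<3/4$.

If $N\le n/8$, then for the original sample at least $h-2N\ge n/4$ members of $H_0$ belong to no drawn pair. Hence some fixed index $i$ has this property with probability at least $1/4$. Move $z_i$ far away in a direction orthogonal to all differences of the original points. On that event the drawn directions and all projections on them are unchanged. So $i$ is still in $H_0$. ∎

## Appendix B. Proofs for the latent variable model

Constants $c,C>0$ may depend on $k,k_0,q,K,\alpha$ and $\beta$. Put $\ell=\sqrt{\log n}$ and $|v|_\Sigma^2=v'\Sigma v$. We define $f_j=\Lambda^{-1/2}U'z_j$ and $e_j=(I-UU')z_j$ for outliers as well. Then for $v=z_i-z_j$,

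$$|v|_\Sigma^2\asymp|\Lambda(f_i-f_j)|^2+|e_i-e_j|^2,\qquad v'z_i=(f_i-f_j)'\Lambda f_i+(e_i-e_j)'e_i.\tag{4}$$

From (M) and (2) we have $\lambda\to\infty$, $\omega\ge c\,n^{1/\max(k,2)}$ and $d\le C\lambda\omega^2$.

**Lemma 2** *Fix $\beta>0$. With probability tending to one, the original sample satisfies*

$$\frac1n\sum_i(t'z_i-\tau)^2\le C\Bigl(\lambda|U't|^2+\tau^2+\frac dn\Bigr),\tag{5}$$

$$\lambda|U't|^2+\tau^2\le C\Bigl(\frac1n\sum_iw_i(t'z_i-\tau)^2+\frac dn\Bigr)\tag{6}$$

*for all unit vectors $t$, all real $\tau$, and all $w_i\in[0,1]$ with $\sum_iw_i\ge\beta n$.*

**Proof:** Write $t'z_i=a'f_i+t'e_i$ with $a=\Lambda^{1/2}U't$. By the standard norm bound for Gaussian matrices, $\|\sum e_ie_i'\|\le Cd$ and $\|\sum f_if_i'\|\le2n$ with probability tending to one. This gives (5).

If $|a|^2+\tau^2=1$, then $\Pr(|a'f-\tau|\le r)\le Cr$ for small $r$. By the uniform law of large numbers for slabs in $\mathbb R^k$, there is thus an $r>0$ such that no such slab contains more than $\beta n/2$ of the $f_i$. Hence

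$$\sum_i w_i(a'f_i-\tau)^2\ge\tfrac12\beta nr^2(|a|^2+\tau^2)$$

for all $a$ and $\tau$. Together with the bound on the noise, this gives (6). ∎

**Lemma 3** *Let at most $(n-h)/2$ given observations be replaced by nonrandom points. With probability tending to one, every $v=z_a-z_b\in\mathcal D$ satisfies*

$$\hat\sigma(v)\asymp|v|_\Sigma,\qquad|\hat\mu(v)|\le C|v|_\Sigma,\qquad|v'z_i|\le C\ell|v|_\Sigma\ \text{ for regular }i\notin\{a,b\},\tag{7}$$

*and for all regular $i$ and all $j\ne i$,*

$$|f_i|\le C\ell,\qquad|e_i|^2\asymp d,\qquad|e_i'e_j|\le C\ell|e_j|.\tag{8}$$

**Proof:** The bounds (8) follow from normal and chi-square tail bounds, after conditioning on $e_j$ for the last one.

For (7), condition on $z_a$ and $z_b$. The values $\xi_i=v'z_i/|v|_\Sigma$ of the other regular points are independent standard normal. For large $n$ there are at least $h$ of them, and every $h$-subset contains at least $n/5$ of them. With probability $1-O(n^{-3})$, they satisfy $\max|\xi_i|\le C\ell$ and $\sum\xi_i^2\le2n$, and no interval of length $1/10$ contains more than $n/10$ of them. The last statement follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

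Every $h$-subset then has $n/10$ values at distance at least $1/20$ from its mean, so its variance is at least $c$. A subset consisting of $\xi_i$ only has variance at most $2n/h\le4$. Finally, the standardized mean $\mu$ of the MCD subset satisfies

$$\tfrac n5\,\mu^2\le2\sum(\xi_i-\mu)^2+2\sum\xi_i^2\le12n,$$

with sums over the $\xi_i$ in that subset. A union bound over the pairs $(a,b)$ completes the proof. ∎

In the remaining proofs we work on these events, and on further events whose probability tends to one.

**Proof of Theorem 3(a):**

Since $\omega\to\infty$, we have $m=o(n)$. Choose $r\to0$ such that $\epsilon\omega^2/r^2\to0$. Call a regular point $i$ *isolated* if $|f_i-f_j|\ge rn^{-1/k}$ for all $j\ne i$, outliers included. The density of $f_i$ is bounded, so a regular point fails to be isolated with probability at most $Cr^k$. By Markov's inequality, at least $h$ points are isolated with probability tending to one.

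Let $i$ be isolated. By (7), pairs not containing $i$ contribute at most $C\ell$ to its outlyingness. For $v=z_i-z_j$, the first term of $v'z_i$ in (4) is at most $C\ell|v|_\Sigma$ in absolute value. By (8), the second term satisfies both

$$|(e_i-e_j)'e_i|\le C\sqrt d\,|v|_\Sigma\quad\text{and}\quad|(e_i-e_j)'e_i|\le Cd+C\ell|e_j|\le Cd+C\ell|v|_\Sigma.$$

Since $|v|_\Sigma\ge\lambda rn^{-1/k}$, we obtain $\operatorname{outl}(z_i)\le C\omega/r$. The same bound therefore holds for all points of $H_0$.

Some regular point has $|z_j|\le C\sqrt d$. Let $o$ be an outlier with $|o|\ge2|z_j|$, and take $v=o-z_j$. Then $v'o\ge|o|^2/2$ and $|v|_\Sigma\le C\sqrt\lambda\,|o|$. By (7), $\operatorname{outl}(o)\ge c|o|/\sqrt\lambda-C$. So every outlier in $H_0$ satisfies

$$|o|^2\le C(d+\lambda\omega^2/r^2)\le C\lambda\omega^2/r^2.$$

With (5), this gives for every unit vector $t$ orthogonal to $U$ that

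$$t'S_0t\le Cd/n+C\epsilon\lambda\omega^2/r^2=o(\lambda).$$

By the Courant–Fischer theorem, the $(k+1)$th eigenvalue of $S_0$ is $o(\lambda)$. Hence $t'S_0t=o(\lambda)$ for all unit vectors $t$ orthogonal to $V$. Apply (6) to the regular points of $H_0$, of which there are at least $n/4$. It follows that $|U't|\to0$, uniformly in such $t$. ∎

**Proof of Theorem 3(b):**

Reducing $m$ by at most a constant factor, we may assume that $m\le(n-h)/2$ and that $2k_0$ divides $m$. Choose $\kappa\to\infty$ with $\kappa\le\ell$, so slowly that

$$L=\frac{\omega}{\kappa\ell}\quad\text{satisfies}\quad\epsilon L^2\to\infty.$$

Note that $L/\ell^2\to\infty$. Put $D=L\sqrt\lambda$.

*The outliers.* Let $u$ be a unit vector in the span of $U$. If $k>q$, choose it such that $u'z$ is uncorrelated with $y$. Let $W$ be a $d\times k_0$ matrix with orthonormal columns and zero $y$-rows, such that $W'U=0$ and $W'z$ is uncorrelated with $y$. With $g=(1,2,\dots,k_0)'/\ell$, put

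$$A=[a_1,\dots,a_{k_0}]=ug'+W(I-gg')^{1/2}.$$

Then $A'A=I$ and $u'a_j=j/\ell$. Place $m/(2k_0)$ outliers at each of the points $\pm Da_j$. We may assume that $|W'z_i|\le C\ell$ for all regular $i$. By (8), we also have $|u'z_i|\le C\ell\sqrt\lambda$.

*At least $n/2$ regular points have outlyingness at least $c\omega$.* There are at least $3n/4$ regular points, so a large fixed cube in $\mathbb R^k$ contains $2n/3$ of their $f_i$. Divide it into at most $n/6$ cubes with sides of order $n^{-1/k}$. At least $n/2$ regular points $i$ share their cube with another regular point $j$. For $v=z_i-z_j$, (4) and (8) give

$$|v|_\Sigma\le C(\lambda n^{-1/k}+\sqrt d)\le Cd/\omega,\qquad v'z_i\ge cd-C\ell|v|_\Sigma.$$

By (7), $\operatorname{outl}(z_i)\ge c\omega-C\ell$, and $\ell=o(\omega)$.

*Every outlier $o$ has outlyingness $o(\omega)$.* There are three kinds of directions.

- Let $v$ join two distinct outliers. Then $|u'v|\ge D/\ell$ and $|v'o|\le2D^2$.
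- Let $v$ join an outlier and a regular point $z_i$. Since $\ell\sqrt\lambda=o(D/\ell)$, we have $|u'v|\ge D/(2\ell)$. Also $|v'o|\le D^2+|z_i'o|\le2D^2$.
- Let $v$ join two regular points. Then $|v'o|\le CD|u'v|/\ell+CD\ell$, and $|v|_\Sigma\ge c\sqrt d\ge c\sqrt\lambda$ by (4) and (8).

In all cases $|v|_\Sigma\ge\sqrt\lambda\,|u'v|$. Hence $|v'o|/|v|_\Sigma\le CL\ell=C\omega/\kappa$, and (7) gives the claim. Since $n-h<n/2$, all outliers belong to $H_0$.

*The subspace.* Let $H$ be any set of observations that contains all outliers, and let $V$ be spanned by the $k_0$ dominant eigenvectors of its covariance matrix. Put $\Pi=AA'$ and $\hat S=n^{-1}\sum z_iz_i'$, where the sum is over the regular points. By (5), $\|\hat S\|\le C\lambda$.

The outliers sum to zero, so the covariance matrix of $H$ is proportional to

$$\theta\Pi+E,\qquad\theta=\epsilon D^2/k_0,\qquad0\preceq E\preceq\hat S.$$

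Here $nE$ is the centred scatter matrix of $H$ with the outliers moved to the origin. Put $\gamma=\lambda/\theta=k_0/(\epsilon L^2)$, which tends to zero.

For $t\in V$ we have $\theta|t|^2\le t'(\theta\Pi+E)t$. So $|\Pi t|^2\ge(1-C\gamma)|t|^2$, and hence $|t|\le2|\Pi t|$. The vector $\tilde t=(\theta\Pi+E-\theta I)t$ also lies in $V$, and $\Pi\tilde t=\Pi Et$. Therefore $|\tilde t|\le2|Et|$. Since $\theta(t-\Pi t)=Et-\tilde t$, we obtain

$$|t-\Pi t|\le3|Et|/\theta\le C\gamma|t|.\tag{9}$$

As $\|U'A\|\le C/\ell$, this proves that $\|P'U\|\to0$.

*The correlations.* Put $|t|_*^2=t'(\Sigma+\hat S)t$. For every vector $t$ we have $|t|_*\le C\sqrt\lambda\,|t|$ and $|Et|\le C\sqrt\lambda\,|t|_*$. The first inequality in (9) therefore gives $|t-\Pi t|_*\le C\gamma|t|_*$ for $t\in V$. On the nonrandom $k_0$-dimensional range of $\Pi$, the law of large numbers gives $|\cdot|_*\le2|\cdot|_\Sigma$. It follows that

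$$|t-\Pi t|_\Sigma\le C\gamma|\Pi t|_\Sigma.$$

Write $t=(t_x,t_y)$. Since $W$ has zero $y$-rows, (9) gives

$$|t_y|\le C(1/\ell+\gamma)|t|=o(|\Pi t|_\Sigma).$$

Now decompose

$$t_x'x=(\Pi t)'z+(t-\Pi t)'z-t_y'y.$$

If $k>q$, the first term is uncorrelated with $y$. The standard deviations of the other two are $o(|\Pi t|_\Sigma)$, uniformly in $t\in V$. This proves the last assertion. ∎

**Proof of Remark 2:**

Choose $\kappa$ such that $\epsilon L\to\infty$. The mean $\bar z$ of $H_0$ satisfies $|\bar z|^2\le2\|\hat S\|\le C\lambda$. By (9), $\|PP'-\Pi\|\le C\gamma$. So the outliers lie within

$$C\gamma D+|\bar z|\le C\sqrt\lambda=o(\sqrt d)$$

of $\bar z+V$. A regular point has $|z_i|\ge c\sqrt d$ and $|\Pi z_i|\le C(\sqrt\lambda+\ell)$, so its distance to $\bar z+V$ is at least $c\sqrt d$. The retained set thus contains all outliers, and the last two parts of the preceding proof apply to it. ∎

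**Proof of Theorem 4:**

We work on the event of Lemma 2, which depends only on the original sample. The number $m$ of outliers satisfies $n-m-\beta n\ge h$ and $h-m\ge\beta n$. Consider a round with $\nu(w)>0$. The projected points then span $\mathcal W$ affinely.

*Some candidate hyperplane fits well.* Since $\dim\mathcal W>k$, there is a unit vector $t_0\in\mathcal W$ with $U't_0=0$. By (5) and Markov's inequality, all but at most $\beta n$ regular points have $|t_0'z_i|\le r$, where $r=C\sqrt{d/n}$. Let $J$ be the set of these points, so $|J|\ge h$.

Project $J$ on $\mathcal W\cap t_0^\perp$. Among the images, choose the vertices of a simplex of maximal volume within their affine hull. There are at most $k_0+1$ vertices. By Cramer's rule, every image is an affine combination of them with coefficients in $[-1,1]$. In $\mathcal W$, each point of $J$ therefore lies within $(k_0+2)r$ of the affine hull of the chosen points. These points are affinely independent and can be completed to $k_0+1$ affinely independent projected points.

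*The selected hyperplane fits the regular points.* Write it as $\{t'z=\tau\}$ with a unit vector $t\in\mathcal W$. By the previous step, $h$ points have $\rho_i\le(k_0+2)r$, and at least $\beta n$ of them are regular. Then (6) gives $\lambda|U't|^2+\tau^2\le Cd/n$. By (5), there is a constant $C_1$ with

$$\sum_{i\text{ regular}}\rho_i^2\le C_1d.\tag{10}$$

On the other hand, because $t\in\mathcal W$,

$$\sum_iw_i\rho_i^2\ge n\,t'S(w)t\ge n\nu(w).\tag{11}$$

*Some recorded $\nu(w)$ is small.* The weight removed from point $i$ is proportional to $w_i\rho_i^2$. Suppose that every recorded $\nu(w)$ exceeds $C_1d/(\beta n)$. By (10) and (11), at most a fraction $\beta$ of the weight removed in each round comes from regular points. Their total weight then never falls below $n-m-\beta n\ge h$. The procedure would never stop, which is impossible.

The weights of the output therefore satisfy $\nu(w)\le Cd/n$ and $\sum w_i\ge h$. The regular points carry weight at least $h-m\ge\beta n$. Every unit vector $t$ orthogonal to $V(w)$ has $t'S(w)t\le\nu(w)$. Applying (6) with $\tau=t'\bar z_w$ gives $\lambda|U't|^2\le Cd/n$. ∎

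**Proof of Corollary 2:**

Take $\epsilon_0<1-\alpha$, so that Theorem 4 applies. The matrix $M=P'U\Lambda^{1/2}/\sqrt\lambda$ then has singular values in $[c,C]$. For regular points,

$$t_i/\sqrt\lambda=Mf_i+\delta_i,\qquad\delta_i=(P'e_i-P_y'y_i)/\sqrt\lambda,$$

and $n^{-1}\sum|\delta_i|^2\le Cd/(n\lambda)\to0$. For a new observation, $E|\delta|^2\le C/\lambda$.

Write $E(y\mid f)=Ff$. The responses have bounded variance, so $\|F\|\le C$ and the $y$-rows of $U$ have norm $O(\lambda^{-1/2})$. It follows that $\operatorname{Cov}(y\mid f)\succeq cI$. So, for given $M$, the covariance matrix $G$ of $(Mf,y)$ has eigenvalues in $[c,C]$.

The empirical distribution of the original $(f_i,y_i)$ approximates their normal law uniformly over half-spaces. All but $o(n)$ of the $\delta_i$ are $o(1)$. Hence, uniformly in unit vectors $a$, the empirical distribution function of $a'(t_i/\sqrt\lambda,y_i)$ in the contaminated sample is within $\epsilon+o_P(1)$ of that of $N(0,a'Ga)$. For small $\epsilon_0$, its MAD is then within $C\epsilon+o_P(1)$ of $(a'Ga)^{1/2}$.

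After rescaling $t$ by $\sqrt\lambda$, the estimate $\hat G$ thus differs from $G$ by at most $C\epsilon+o_P(1)$. For small $\epsilon_0$ this gives

$$\bigl\|\sqrt\lambda\,\hat G_t^{-1}\hat G_{ty}-(FM^{-1})'\bigr\|\le C\epsilon+o_P(1).$$

The result follows because $\hat{\mathcal B}'x=(\sqrt\lambda\,\hat G_t^{-1}\hat G_{ty})'(Mf+\delta)$. ∎
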